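# Dynamic portfolio selection with fewer assets: when does a restriction help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-consistent mean–variance investor plays a game against her later selves, so she may gain from having assets taken away. We determine exactly when this happens. The market has constant coefficients, no redundant assets and unequal mean returns. The risk aversion $\gamma$ is constant, and $V(x)$ is the initial value of the equilibrium that is affine in the wealth $x$. A restriction confines the investor to long and short positions in a menu of constant-mix funds, which may change at fixed dates. We prove that some restriction raises the value if and only if $V(x)<V(0)-1/(2\gamma)$. In that case a best restriction is to trade freely until a fixed date and to hold a single inefficient fund afterwards. With a bank account, the condition says that the investor's debt, compounded to the horizon, exceeds $1/(2\gamma)$. Giving up the bank account strictly hurts every solvent investor, even in a bull market. Without a risk-free asset, every sufficiently rich investor gains from some restriction. We also find the sharp bound on the gain under the variance criterion.

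**Key words:** mean–variance portfolio selection, time-inconsistency, equilibrium control, asset menu, commitment, Braess paradox.

## 1 Introduction

Mean–variance (MV) analysis, introduced by Markowitz (1952), ranks portfolios by the expectation and the variance of the wealth they produce. In a dynamic setting the variance term makes the problem time-inconsistent. One response is to pre-commit to the strategy that is best at the initial date, as in Zhou and Li (2000). Another, going back to Strotz (1955), is to look for an equilibrium among the investor's successive selves. Basak and Chabakauri (2010) computed the MV equilibrium in a market with a bank account. Björk and Murgoci (2010) developed the extended Hamilton–Jacobi–Bellman (HJB) system for such games.

Lam, Xu and Yin (2016) studied the equilibrium without a bank account. They compared three models: the MV criterion with a bank account and two stocks (model 1), the variance criterion with the stocks alone (model 2), and the MV criterion with the stocks alone (model 3). Pun (2018) solved the problem with any number of risky assets through an Abel equation. In a simulated bull market, Lam, Xu and Yin found that model 3 gave a larger reward than model 1. Their published version (2019) reports that the model without cash has the highest certainty equivalent return for large investments.

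Now model 3 is model 1 with one asset deleted. A deletion can never help a pre-committed investor. In a game it might, just as closing a road can speed up traffic (Braess, 1968). We therefore ask: *for which markets, horizons and wealth levels can the investor be made better off by taking assets away, and what should she be left with?*

The idea that a smaller choice set can serve as a commitment device is classical; see Strotz (1955) and Laibson (1997). The closest result for MV investors is due to Bensoussan, Wong and Yam (2019). For wealth-dependent risk aversion and a market with a bond, they give sufficient conditions under which the equilibrium with short-selling prohibited beats the unconstrained one. Wang and Forsyth (2011) compute constrained equilibria numerically. Cui, Li and Li (2017) use cone constraints for a different purpose, namely to keep a pre-committed policy efficient at later dates. To our knowledge, neither a necessary and sufficient condition for a restriction to help nor a best restriction has been found for the equilibrium MV problem.

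In this paper we obtain both, for constant coefficients, constant risk aversion and deterministic menus of funds. The condition is the same in every market: a restriction can help exactly when the value of the investor's wealth lies more than $1/(2\gamma)$ below the value of having no wealth. It follows that model 3 never beats model 1 at a common nonnegative wealth. We also give a sufficient condition for monotonicity when the coefficients vary in time, and we treat model 2. The main tools are a differential identity and a first integral for the adjoint of the equilibrium equations.

Section 2 defines menus and records their equilibria. Section 3 states the results, Section 4 evaluates them for the parameters of Lam, Xu and Yin, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Problem formulation with asset menus

There are $n\ge2$ assets with prices
$$dS_{it}=S_{it}(\alpha_i\,dt+\sigma_i^{\mathrm T}dW_t),\qquad i=1,\dots,n,$$
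where $W$ is a $d$-dimensional Brownian motion. Put $\Sigma=(\sigma_i^{\mathrm T}\sigma_j)$ and $\langle u,v\rangle=u^{\mathrm T}\Sigma v$. Unless stated otherwise, the coefficients are constant and satisfy:

- **(A1)** $\langle v,v\rangle>0$ whenever $v\ne0$ and $\mathbf 1^{\mathrm T}v=0$.
- **(A2)** The $\alpha_i$ are not all equal.

Condition (A1) excludes redundant assets but allows one bank account. If $u_t$ is the vector of dollar holdings, the wealth $X_t=\mathbf 1^{\mathrm T}u_t$ satisfies $dX_t=\sum_iu_{it}\,dS_{it}/S_{it}$. The reward is
$$J(t,x,u)=\mathrm E_{t,x}(X_T)-\frac\gamma2\mathrm{Var}_{t,x}(X_T),\qquad\gamma>0.$$

**Definition 1** (Menu). A *menu* $M$ is a nonempty affine subspace of the *full menu* $M_*=\{\pi\in\mathbb R^n:\mathbf 1^{\mathrm T}\pi=1\}$. Write $M^0$ for its direction space. At wealth $x$, the menu allows the holdings $x\pi+M^0$, where $\pi$ is any point of $M$. A *schedule* $\mathcal M=(M_t)_{0\le t\le T}$ is a deterministic right-continuous step function whose values are menus.

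Thus a menu consists of the long and short combinations of finitely many constant-mix funds. Deleting some of the assets gives a menu, and so does offering only one fund.

Let $\pi_M$ be the minimum-variance point of $M$, so that $\langle\pi_M,v\rangle=0$ for $v\in M^0$. Define $v_M\in M^0$ by $\langle v_M,v\rangle=\alpha^{\mathrm T}v$ for all $v\in M^0$. Set
$$m_M=\alpha^{\mathrm T}\pi_M,\qquad s_M^2=\langle\pi_M,\pi_M\rangle,\qquad h_M^2=\langle v_M,v_M\rangle .$$
For a schedule we write $\pi_t,v_t,m_t,s_t,h_t$. For the full menu we write $\pi_*,v_*,m,s,h$.

By (A2), $h>0$. The market has a risk-free asset exactly when $s=0$. In that case $m=r$ is the interest rate and $h$ is the maximal Sharpe ratio. The funds $\pi_*+\kappa v_*$ trace out the MV frontier, and $\kappa<0$ is its inefficient branch.

**Lemma 1.** *If $M\subset M'$, then*
$$(m_M,s_M^2,h_M^2)=(m_{M'}+w,\ s_{M'}^2+c,\ h_{M'}^2-\ell),\qquad c,\ell\ge0,\quad w^2\le c\ell. \tag{2.1}$$
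*For $M'=M_*$ and $M=\{\pi_*+\kappa v_*\}$ we have $(w,c,\ell)=h^2(\kappa,\kappa^2,1)$.*

*Proof.* The vector $e=\pi_M-\pi_{M'}$ lies in $M'^0$ and is orthogonal to $\pi_{M'}$ and to $M^0$. The vector $v_M$ is the orthogonal projection of $v_{M'}$ on $M^0$. With $f=v_{M'}-v_M$ we get $c=\langle e,e\rangle$, $\ell=\langle f,f\rangle$ and $w=\langle e,v_{M'}\rangle=\langle e,f\rangle$. Now apply the Cauchy–Schwarz inequality. The last claim is immediate. ∎

Equilibrium is meant in the sense of Björk and Murgoci (2010): no self gains, to first order, by using another allowed control over a short interval. Their extended HJB system is
$$
\begin{aligned}
&V_t+\sup_{u\in x\pi_t+M_t^0}\Big\{\alpha^{\mathrm T}u\,V_x+\tfrac12\langle u,u\rangle(V_{xx}-\gamma g_x^2)\Big\}=0,\\
&g_t+\alpha^{\mathrm T}\hat u\,g_x+\tfrac12\langle\hat u,\hat u\rangle g_{xx}=0,\qquad V(T,x)=g(T,x)=x,
\end{aligned}\tag{2.2}
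$$
where $\hat u$ attains the supremum. By their verification theorem, a solution gives an equilibrium $\hat u$ with value $V$ and mean $g$. We impose (2.2) between the switching dates, with $V$ and $g$ continuous across them.

The next proposition is the solution of Lam, Xu and Yin (2016) and Pun (2018), written for a schedule.

**Proposition 1.** *For every schedule, (2.2) has exactly one solution whose control is affine in wealth. With $z=1-y$, let*
$$\dot y=y(s_t^2+h_t^2z^2),\qquad \dot a=-(m_t-h_t^2z)a,\qquad \dot R=-\tfrac12h_t^2y, \tag{2.3}$$
*where $y(T)=a(T)=1$ and $R(T)=0$. Then $0<y\le1$ and $a>0$. With $P=a^2z/y$, the solution is*
$$\hat u(t,x)=x\pi_t+\Big(\frac{y}{\gamma a}-zx\Big)v_t,\qquad V(t,x)=ax-\frac\gamma2Px^2+\frac R\gamma. \tag{2.4}$$

*Proof.* An affine control gives $g=ax+\beta$ and $V=Qx-\frac\gamma2Px^2+R/\gamma$, with $a>0$ and $P\ge0$. Put $N=a^2+P$ and $z=P/N$. The supremum is attained at $u=x\pi_t+V_xv_t/(\gamma N)$. Comparing powers of $x$ shows that (2.2) is equivalent to
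$$\frac{\dot a}{a}=-(m_t-h_t^2z),\qquad \dot Q=-(m_t-h_t^2z)Q,\qquad \dot P=-2m_tP-s_t^2N+h_t^2zP,$$
together with $\dot R=-h_t^2Q^2/(2N)$ and $\dot\beta=-h_t^2aQ/(\gamma N)$. Since $Q(T)=a(T)$, we have $Q=a$. The substitution $y=a^2/N$ then gives (2.3). Going backward from $T$, the function $y$ is nonincreasing and cannot reach zero, so the solution is global. ∎

Throughout, "the value" refers to this affine equilibrium. We write $V^{\mathcal M}(x)$ for the value of a schedule at time $0$, and $V(x)$ for that of the full menu.

## 3 Portfolio selection from a restricted menu

### 3.1 When a restriction helps

Let $a_0=a(0)$ and $N_0=a(0)^2/y(0)$ be computed for the full menu, and define
$$x_-=-\frac1{\gamma(\sqrt{N_0}+a_0)},\qquad x_+=\frac1{\gamma(\sqrt{N_0}-a_0)}. \tag{3.1}$$
Here $x_+=\infty$ exactly when $s=0$.

**Theorem 1.** *Assume constant coefficients, (A1) and (A2). For every schedule $\mathcal M$ and every $x\in\mathbb R$,*
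$$V^{\mathcal M}(x)\le\max\Big\{V(x),\ V(0)-\frac1{2\gamma}\Big\}. \tag{3.2}$$
*A schedule with $V^{\mathcal M}(x)>V(x)$ exists if and only if*
$$V(x)<V(0)-\frac1{2\gamma}, \tag{3.3}$$
*that is, if and only if $x\notin[x_-,x_+]$.*

*Proof.* See Appendix B. ∎

We add three comments.

- The market and the horizon enter (3.3) only through $V$. The margin is always half the risk tolerance $1/\gamma$.
- An investor who satisfies (3.3) can be helped. By (3.2), however, no schedule lifts her above the level $V(0)-1/(2\gamma)$.
- Without a risk-free asset, every sufficiently rich investor satisfies (3.3). The threshold $x_+$ is more than twice the wealth at which the concave quadratic $V$ peaks. Thus a solvent investor can be helped only where the MV value is decreasing in wealth.

### 3.2 Giving up the bank account

With a bank account, (2.4) reduces to the formula $V(x)=e^{rT}x+h^2T/(2\gamma)$ of Basak and Chabakauri (2010). The lower threshold is then $x_-=-e^{-rT}/(2\gamma)$.

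**Theorem 2.** *Under the assumptions of Theorem 1, suppose that one asset is a bank account.*

*(i) Some schedule raises the value if and only if $x<-e^{-rT}/(2\gamma)$.*

*(ii) If $x>-e^{-rT}/(2\gamma)$, every constant menu with $s_M>0$ strictly lowers the value. In particular, deleting the bank account does so.*

*(iii) The threshold in (ii) is sharp. Given $r\in\mathbb R$, $T,\gamma,h>0$ and $x<-e^{-rT}/(2\gamma)$, there is a market of a bank account and two stocks, with $\alpha_1,\alpha_2>r$ and maximal Sharpe ratio $h$, in which deleting the bank account strictly raises the value.*

*Proof.* See Appendix B. ∎

By (ii), model 1 of Lam, Xu and Yin (2016) is strictly better than model 3 at every common nonnegative wealth. Their comparison follows one simulated price path, along which the models hold different wealth. Theorem 2 shows that the reported advantage of model 3 cannot be read as an ordering of the value functions. It makes no claim about other performance measures.

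### 3.3 Time-varying coefficients and nested menus

The next result compares any two nested schedules and does not need constant coefficients.

**Theorem 3.** *Let $\alpha$ and $\sigma$ be deterministic right-continuous step functions of time that satisfy (A1). Let $M_t\subset M'_t$ for all $t$. If*
$$\gamma x\,\partial_xV^{\mathcal M'}(x)\ge-\tfrac12, \tag{3.4}$$
*then $V^{\mathcal M}(x)\le V^{\mathcal M'}(x)$. The constant $-\frac12$ cannot be lowered.*

*Proof.* See Appendix B. ∎

Condition (3.4) holds for every solvent investor whose marginal value of wealth is nonnegative. If $\mathcal M'$ always contains a bank account, it holds whenever $x\exp(\int_0^Tr_t\,dt)\ge-1/(2\gamma)$.

### 3.4 The best restriction

**Theorem 4.** *Under the assumptions of Theorem 1, let $x\notin[x_-,x_+]$. There exist $t^*\in[0,T)$ and $\kappa\in[-2,0)$, depending on $x$, such that the schedule*
$$M_t=\begin{cases}M_*,&0\le t<t^*,\\ \{\pi_*+\kappa v_*\},&t^*\le t\le T,\end{cases} \tag{3.5}$$
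*maximizes $V^{\mathcal M}(x)$ over all schedules.*

*Proof.* See Appendix C. ∎

Partial menus and repeated switches are therefore never needed, however many assets there are. The design problem reduces to a maximization over two numbers.

The gain can be the whole value of commitment. Take a market with a bank account and $x=-e^{(h^2-r)T}/\gamma$. By (2.4), the schedule with $t^*=0$ and $\kappa=-1$ has value $e^{rT}x+(e^{h^2T}-1)/(2\gamma)$. This is the pre-commitment optimum of Zhou and Li (2000).

### 3.5 The variance model

For the reward $-\frac\gamma2\mathrm{Var}_{t,x}(X_T)$, the proof of Proposition 1 applies with $Q=0$. The equilibrium is $\hat u=x(\pi_t-zv_t)$, and its variance is $P(0)x^2$. Let $\rho(T)$ be $P(0)$ for the full menu, divided by the infimum of $P(0)$ over all schedules.

**Theorem 5.** *Under the assumptions of Theorem 1, let $s>0$ and $k=h/s$. The infimum is attained by a single fund held throughout. The ratio $\rho(T)$ exceeds $1$, is strictly increasing in $T$, and satisfies*
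$$\lim_{T\to\infty}\rho(T)=\frac{e^{k\arctan k}}{\sqrt{1+k^2}}. \tag{3.6}$$

*Proof.* See Appendix D. ∎

When $s=0$, the equilibrium has zero variance and no restriction can help. Yet for fixed $h$ the limit (3.6) tends to infinity as $s\downarrow0$. In this respect a nearly risk-free asset behaves very differently from a risk-free one.

## 4 Numerical results

We use the parameters of Lam, Xu and Yin (2016, Section 4.2). These are $\gamma=3$, $r=0.04$ and two independent stocks with mean returns $0.20$ and $0.12$ and volatilities $0.3$ and $0.2$. The stock-only menu has $m_M=0.1446$, $s_M^2=0.0277$ and $h_M^2=0.0492$.

For $T=1$, the values of models 1 and 3 are, after rounding,
$$V_1(x)=0.0741+1.0408x,\qquad V_3(x)=0.0081+1.1548x-0.0562x^2 .$$
Hence $V_1(1)=1.115$ and $V_3(1)=1.107$. The gap is small, but it has the sign required by Theorem 2.

The table gives the wealth levels at which no restriction helps. In the last column the two stocks form the whole market.

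| $T$ | Bank account and stocks | Stocks only |
|---|---|---|
| 1 | $[-0.160,\infty)$ | $[-0.143,\ 20.7]$ |
| 5 | $[-0.136,\infty)$ | $[-0.079,\ 2.27]$ |
| 10 | $[-0.112,\infty)$ | $[-0.039,\ 0.54]$ |

An investor in model 3 with unit wealth cannot be helped at a horizon of five years, but can be helped at ten. For the variance model we have $k=4/3$, and the limit (3.6) is $2.07$.

## 5 Conclusion

In a market with constant coefficients, a deterministic menu of funds can improve the affine MV equilibrium exactly when $V(x)<V(0)-1/(2\gamma)$. When it can, one switch from free trading to a single fund is optimal. With a bank account only debtors can gain, whereas without one sufficiently rich investors also gain.

Our results do not cover inequality constraints such as short-selling prohibition, menus that react to wealth or prices, random coefficients, or equilibria that are not affine in wealth.

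## Appendix A. Sensitivity of the value to the menu

By (2.4), replacing $(x,V)$ with $(\gamma x,\gamma V)$ reduces everything to $\gamma=1$, which we assume from now on.

Put $\eta=-\log y$ and $\xi=(\eta,\log a,R)$. Then (2.3) reads
$$-\dot\xi=\big(s_t^2+h_t^2z^2,\ \ m_t-h_t^2z,\ \ \tfrac12h_t^2y\big),\qquad \xi(T)=0. \tag{A.1}$$
The value is $ax-\frac12a^2x^2(e^\eta-1)+R$, evaluated at $t=0$. This makes sense for all bounded measurable coefficients with $s_t^2,h_t^2\ge0$.

Fix such coefficients and a wealth $x$, and define
$$A=a(0)x,\qquad B=P(0)x^2,\qquad p=A-B,\qquad \omega=1+2A-B .$$
For a schedule $\mathcal M$, these satisfy
$$p=x\,\partial_xV^{\mathcal M}(x),\qquad \omega=1+2\{V^{\mathcal M}(x)-V^{\mathcal M}(0)\}.$$

The gradient of the value with respect to $\xi(t)$ solves the adjoint equation of (A.1). The right side of (A.1) depends on $\xi$ only through $\eta$, and $\partial z/\partial\eta=y$. Hence the gradient is $(-q(t)/2,\ p,\ 1)$, where
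$$\dot q=h_t^2y\,(1+2p+2qz),\qquad q(0)=A^2+B. \tag{A.2}$$
Note that $q(0)y(0)=A^2$ and $q(0)z(0)=B$.

The Hamiltonian is the inner product of this gradient with the right side of (A.1). It equals
$$pm_t-\tfrac12qs_t^2+\tfrac12h_t^2\Lambda,\qquad \Lambda=y-2pz-qz^2 .$$
Changing the coefficients by $(w,c,-\ell)$, as in (2.1), lowers it by $L/2$, where
$$L=qc+\ell\Lambda-2pw. \tag{A.3}$$
By the usual first-variation formula, a change by $\varepsilon(w,c,-\ell)$ alters the value by $-\frac\varepsilon2\int_0^TL\,dt+o(\varepsilon)$.

We also need to splice schedules. Let $M_t\subset M'_t$ for all $t$. Let $F(\theta,x)$ be the value of the schedule that follows $\mathcal M'$ on $[0,\theta)$ and $\mathcal M$ on $[\theta,T]$. Then $F(0,x)=V^{\mathcal M}(x)$ and $F(T,x)=V^{\mathcal M'}(x)$. The function $F$ is continuous and piecewise $C^1$ in $\theta$, and away from the switching dates
$$\partial_\theta F(\theta,x)=\tfrac12L(\theta). \tag{A.4}$$
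Here $y,p,q$ belong to the spliced schedule, and $(w,c,\ell)$ compares $M_\theta$ with $M'_\theta$.

To see (A.4), write $F(\theta,x)=\Psi(\theta,\xi^{\mathcal M}(\theta))$. Here $\Psi(t,\xi)$ is the value obtained by solving (A.1) backward from the state $\xi$ at time $t$, with the coefficients of $\mathcal M'$. The function $\Psi$ is constant along such solutions. The chain rule therefore gives the difference of the two Hamiltonians.

The sign of $L$ is governed by
$$b=p+qz,\qquad \Delta=qy-b^2 .$$

**Lemma 2.** *(i) We have $\Delta(0)=0$ and, almost everywhere,*
$$\dot\Delta=(1+2b)\big\{s_t^2b^2+h_t^2(y-bz)^2+(s_t^2+h_t^2z^2)\Delta\big\}. \tag{A.5}$$

*(ii) Let $c,\ell\ge0$ and $w^2\le c\ell$. If $q>0$, then*
$$L\ge\Big(\sqrt{qc}-|p|\sqrt{\ell/q}\Big)^2+\frac{\ell\Delta}{q}, \tag{A.6}$$
*with equality exactly when $pw=|p|\sqrt{c\ell}$. Moreover, $\Delta\ge0$ always implies $L\ge0$.*

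*(iii) Let $t_1$ be the left endpoint of a component of $\{\Delta<0\}$. Then $1+2b<0$ at points of this component arbitrarily close to $t_1$. In particular, $b(t_1)\le-\frac12$.*

*Proof.* (i) We have $b(0)=A$ and $q(0)y(0)=A^2$, so $\Delta(0)=0$. Since $\dot b=\dot qz-q\dot y$,
$$\dot\Delta=\dot q\,(y-2bz)+(1+2b)\,q\dot y .$$
Substituting $\dot q=h_t^2y(1+2b)$ and $q\dot y=(\Delta+b^2)(s_t^2+h_t^2z^2)$ gives (A.5).

(ii) Inequality (A.6) follows from the identity $q\Lambda=\Delta+p^2$. If $\Delta\ge0$, then $q\ge0$. For $q>0$, (A.6) gives $L\ge0$. For $q=0$ we must have $p=b=0$, and then $L=\ell y\ge0$.

(iii) We have $\Delta(t_1)=0$. Suppose that $1+2b\ge0$ on a right neighbourhood of $t_1$. There (A.5) gives $\dot\Delta\ge\varphi(t)\Delta$ with $\varphi$ bounded. Gronwall's inequality then yields $\Delta\ge0$, a contradiction. ∎

## Appendix B. Proofs of Theorems 1–3

**Lemma 3.** *Suppose that the coefficients on $[0,\theta)$ are the constants $(m,s^2,h^2)$, with $h>0$.*

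*(i) If $\omega\ge0$, then $\Delta\ge0$ on $[0,\theta]$.*

*(ii) If $\theta=T$ and $\omega<0$, then $q(T)<p^2$.*

*Proof.* Put $D=q-p^2$ and $z_0=z(0)$. Direct calculation gives
$$D(0)=B\omega,\qquad q(0)z_0+1+2p=\omega,\qquad \Delta=D-qz(1+p+b). \tag{B.1}$$

Suppose first that $s=0$ and that $z$ vanishes somewhere in $[0,\theta]$. By uniqueness in (2.3), $z\equiv0$ on $[0,\theta]$. Then $B=0$ and $\omega=1+2p$, and (A.2) gives
$$\Delta(t)=D(t)=h^2\omega t. \tag{B.2}$$
Both claims follow in this case.

Otherwise $s^2+h^2z^2>0$ on $[0,\theta]$, and $z_0>0$. By (2.3) and (A.2), the quantity
$$(s^2+h^2z^2)\,q+h^2(1+2p)\,z$$
has zero derivative on $[0,\theta]$. Hence $(s^2+h^2z^2)D=\psi(z)$, where
$$\psi(z)=(s^2+h^2z_0^2)\,q(0)+h^2(1+2p)(z_0-z)-p^2(s^2+h^2z^2).$$
The polynomial $\psi$ is concave. By (B.1), its values at both ends of $[0,z_0]$ are multiples of $\omega$:
$$\psi(z_0)=(s^2+h^2z_0^2)B\,\omega,\qquad \psi(0)=(s^2B+h^2z_0)\,\omega .$$
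Since $z(T)=0$, the second formula proves (ii).

Now let $\omega\ge0$. Then $\psi\ge0$ on $[0,z_0]$, an interval that contains all values of $z$. So $D\ge0$ on $[0,\theta]$, and therefore $q\ge0$ and $b\ge p$. At any point of $[0,\theta]$ where $\Delta<0$, the last identity in (B.1) forces $1+p+b>0$, and hence $1+2b>0$. By Lemma 2(iii), no such point exists. ∎

**Proof of Theorem 1.** Splice $\mathcal M$ with the full menu $\mathcal M'\equiv M_*$. For the spliced schedule,
$$\omega=1+2\{F(\theta,x)-F(\theta,0)\}.$$
By Lemma 3(i), Lemma 2(ii) and (A.4), we have $\partial_\theta F(\theta,x)\ge0$ whenever $\omega\ge0$.

At $x=0$ we have $\omega=1$, so $F(\theta,0)\le F(T,0)=V(0)$ for all $\theta$. Consequently, for any $x$, the inequality $F(\theta,x)\ge V(0)-\frac12$ implies $\omega\ge0$. It follows that
$$\theta\mapsto\max\{F(\theta,x),\,V(0)-\tfrac12\}\quad\text{is nondecreasing.} \tag{B.3}$$
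Comparing $\theta=0$ with $\theta=T$ gives (3.2). In particular, no schedule helps when (3.3) fails.

Conversely, assume (3.3). For the full menu we then have $\omega<0$ and $2p=\omega-1-B<0$. Let $\mathcal M$ be the constant menu $\{\pi_*+v_*/p\}$. At $\theta=T$ we have $\Lambda=1$, so Lemma 1 and Lemma 3(ii) give
$$L(T)=h^2\Big(\frac{q(T)}{p^2}+1-2\Big)=\frac{h^2\{q(T)-p^2\}}{p^2}<0 .$$
By (A.4), $F(\theta,x)>F(T,x)=V(x)$ for $\theta$ slightly below $T$.

Finally, $\omega=(1+a_0x)^2-N_0x^2$ for the full menu. This is negative exactly when $x\notin[x_-,x_+]$. ∎

**Proof of Theorem 2.** Part (i) is Theorem 1 with $s=0$. For the full menu we now have $z\equiv0$, $\Lambda\equiv1$, $p=e^{rT}x$ and $\omega=1+2p$. By (B.2), $q(t)=p^2+h^2\omega t$.

(ii) Here $\omega>0$ and $c=s_M^2>0$. Splicing $M$ with the full menu gives
$$L(T)=(p^2c+\ell-2pw)+h^2\omega Tc>0,$$
because the bracket is nonnegative by (2.1). So $F(\theta,x)<V(x)$ for $\theta$ slightly below $T$. Since also $V(0)-\frac12<V(x)$, (B.3) yields $F(0,x)<V(x)$. The stock-only menu has $s_M>0$ by (A1).

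(iii) Here $\omega<0$ and $p<0$. Put $\kappa=1/p$. For small $\varepsilon>0$, take $d=2$ and
$$\sigma_i=(i,\ \kappa\sqrt\varepsilon\,)^{\mathrm T},\qquad \alpha_i=r+i\sqrt{h^2-\varepsilon}+\kappa\varepsilon,\qquad i=1,2 .$$
The market price of risk is $(\sqrt{h^2-\varepsilon},\sqrt\varepsilon)$, so the maximal Sharpe ratio is $h$. Both $\alpha_i$ exceed $r$ when $\varepsilon$ is small.

The volatility vectors of the stock-only menu form the line $\mathbb R\times\{\kappa\sqrt\varepsilon\}$. Its coefficients are therefore $(r+\kappa\varepsilon,\ \kappa^2\varepsilon,\ h^2-\varepsilon)$. In the direction $(w,c,\ell)=(\kappa,\kappa^2,1)$ we have $L=h^2\omega t/p^2$. By the first-variation formula, deleting the bank account changes the value by
$$-\frac{\varepsilon h^2\omega T^2}{4p^2}+o(\varepsilon),$$
which is positive for small $\varepsilon$. ∎

**Proof of Theorem 3.** Lemma 1, Proposition 1 and Appendix A apply unchanged to step coefficients.

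If $p\ge-\frac12$, then the linear equation (A.2) gives $q\ge0$, so $1+2b\ge0$ on $[0,T]$. Lemma 2 then gives $\Delta\ge0$ and $L\ge0$.

Splice $\mathcal M$ with $\mathcal M'$, and set
$$G(\theta)=\max_{0<\lambda\le1}\big\{F(\theta,\lambda x)+\tfrac12\log\lambda\big\}.$$
The maximizers stay in a compact subset of $(0,1]$, so $G$ is Lipschitz. At a maximizer $\lambda$, the left derivative in $\lambda$ is nonnegative. This says that $p\ge-\frac12$ for the spliced schedule at wealth $\lambda x$. The function $F(\cdot,\lambda x)+\frac12\log\lambda$ touches $G$ from below at $\theta$. Hence $G'(\theta)=\partial_\theta F(\theta,\lambda x)\ge0$ for almost every $\theta$.

At $\theta=T$ the maximand is concave in $\lambda$, and by (3.4) its derivative at $\lambda=1$ is nonnegative. Thus
$$V^{\mathcal M}(x)\le G(0)\le G(T)=V^{\mathcal M'}(x).$$
Sharpness follows from Theorem 2(i), where $x\,\partial_xV=e^{rT}x$. ∎

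## Appendix C. Proof of Theorem 4

For $K>4h^2$, consider the compact convex set
$$U_K=\{(w,c,\ell):\ 0\le c\le K,\ \ 0\le\ell\le h^2,\ \ w^2\le c\ell\}.$$
We maximize the value over measurable controls in $U_K$, using (A.1) with coefficients $(m+w,\ s^2+c,\ h^2-\ell)$. By Lemma 1, any given schedule is such a control once $K$ is large enough. By Theorem 1, we can fix $K_0>4h^2$ so that the supremum exceeds $V(x)$ for all $K\ge K_0$.

We use two standard results (Cesari, 1983). For smooth dynamics that are affine in a control from a compact convex set, with bounded trajectories and a smooth payoff at a free endpoint, an optimal control exists (Filippov). It maximizes the Hamiltonian almost everywhere (Pontryagin).

Fix $K\ge K_0$ and an optimal control, with its associated $y,p,q,b,\Delta$. For almost every $t$, the control minimizes $L$ over $U_K$. In particular, $L\le0$.

*Step 1: once $\Delta$ is negative, a single fund is held until $T$.* Let a component of $\{\Delta<0\}$ have endpoints $t_1<t_2$. At $t_1$ we have $\Delta=0$ and $b\le-\frac12$, by Lemma 2(iii). Hence $q(t_1)=b^2/y>0$, and
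$$\kappa:=\frac p{q(t_1)}=\frac{y(t_1)}{b(t_1)}-z(t_1)\in[-2,0).$$

Suppose that $\Delta<0$ and that $q$ is close to $q(t_1)$. Then $h^2p^2/q^2<K$, and (A.6) shows that the unique minimizer of $L$ is
$$(w,c,\ell)=h^2(p/q,\ p^2/q^2,\ 1).$$
For this control $h_t=0$, so $\dot q=0$. By continuation, $q\equiv q(t_1)$ on $[t_1,t_2]$, and the control there is $h^2(\kappa,\kappa^2,1)$.

Since $z$ is nonincreasing, $b\le-\frac12$ on this interval. Then (A.5) gives $\dot\Delta=(1+2b)s_t^2qy\le0$. So $\Delta$ cannot return to zero, and $t_2=T$.

There is therefore a time $t^*\in[0,T]$ such that $\Delta\ge0$ on $[0,t^*]$ and the control is that of the fund $\pi_*+\kappa v_*$ on $(t^*,T]$. We take $t^*=T$ if $\Delta$ is never negative.

*Step 2: the control vanishes almost everywhere on $[0,t^*]$.* Where $\Delta>0$ we have $q>0$, and (A.6) together with $L\le0$ forces $\ell=c=w=0$. It remains to treat the set $Z=\{\Delta=0\}$, on which $\dot\Delta=0$ almost everywhere.

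Suppose that $p\ne0$. On $Z$ we have $q>0$, since $q=0$ would give $p=b=0$. Hence $b\ne0$ on $Z$. By (A.5), at almost every point of $Z$ either $s_t=0$ or $b=-\frac12$. In the second case $q=1/(4y)$ and
$$p=-\frac12-\frac{1-y}{4y}.$$
This determines $y$, because $p$ is constant. So $\dot y=0$ almost everywhere on that part of $Z$, and again $s_t=0$. Thus $c=w=0$ almost everywhere on $Z$. Then $L=\ell p^2/q\le0$ gives $\ell=0$.

Suppose that $p=0$. Since $x\ne0$, we have $q(0)>0$, and $q$ is nondecreasing by (A.2). Hence $b=qz\ge0$, and $\Delta\ge0$ on $[0,T]$ by Lemma 2(iii). Minimizing $L=qc+\ell\Lambda$ gives $c=0$ almost everywhere. On the other hand, $B=A\ne0$ implies $z(0)>0$. With $c=0$, this is possible only if $s>0$. Then $z>0$ and $b>0$ on $[0,T)$, and (A.5) gives $\Delta>0$ on $(0,T]$. So $Z$ is a null set.

*Step 3: removing the bound $K$.* By Steps 1 and 2, the optimal control is a schedule of the form (3.5). Its value exceeds $V(x)$, so $t^*<T$. Since $|\kappa|\le2$, it takes values in $U_{K_0}$. The optimal value is therefore the same for all $K\ge K_0$. Hence the optimizer for $K_0$ is at least as good as every schedule. ∎

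## Appendix D. Proof of Theorem 5

Under any schedule, the equilibrium of the variance model holds deterministic proportions $\pi(t)\in M_*$. Therefore
$$P(0)=\exp\Big(2\int_0^T\alpha^{\mathrm T}\pi\,dt\Big)\Big\{\exp\Big(\int_0^T\langle\pi,\pi\rangle\,dt\Big)-1\Big\}.$$
Replace $\pi(t)$ by its time average, and then by the frontier fund with the same mean. Neither step changes the first factor or increases the second. The infimum over schedules is thus $P^*(T)=\min_\kappa f(T,\kappa)$, where
$$f(T,\kappa)=e^{2(m+\kappa h^2)T}\big\{e^{(s^2+\kappa^2h^2)T}-1\big\}.$$
The minimum is attained because $f\to\infty$ as $|\kappa|\to\infty$. The first-order condition shows that any minimizer $\kappa=-\zeta$ satisfies
$$\zeta=1-e^{-(s^2+h^2\zeta^2)T}\in(0,1).$$

Write $P_T$ and $z_T$ for $P(0)$ and $z(0)$ under the full menu with horizon $T$. By (2.3),
$$\int_0^{z_T}\frac{du}{(1-u)(s^2+h^2u^2)}=T=\frac{-\log(1-\zeta)}{s^2+h^2\zeta^2}<\int_0^{\zeta}\frac{du}{(1-u)(s^2+h^2u^2)} .$$
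Hence $z_T<\zeta$.

The function $\log P^*$ is locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, its derivative equals $\partial_T\log f$ at a minimizer. Using also the equation for $P$ in the proof of Proposition 1, we obtain
$$\frac{d\log P^*}{dT}=2m+\frac{s^2}{\zeta}-h^2\zeta\ <\ 2m+\frac{s^2}{z_T}-h^2z_T=\frac{d\log P_T}{dT}.$$
So $\rho$ is strictly increasing. Since $\rho\ge1$, it follows that $\rho>1$.

For the limit, put $\mu=2m+s^2-h^2$. Then
$$\zeta e^{\mu T}\le\zeta e^{\{\mu+h^2(1-\zeta)^2\}T}=P^*(T)\le f(T,-1)\le e^{\mu T}.$$
Integrating (2.3) gives
$$P_T=z_T\exp\Big(\mu T+\int_0^Th^2y^2\,dt\Big),\qquad \int_0^Th^2y^2\,dt=\int_0^{z_T}\frac{h^2(1-u)}{s^2+h^2u^2}\,du .$$
As $T\to\infty$, both $z_T$ and $\zeta$ tend to $1$. The last integral tends to $k\arctan k-\frac12\log(1+k^2)$, which proves (3.6). ∎

## References

Basak, S., and Chabakauri, G. (2010). Dynamic mean–variance asset allocation. *Review of Financial Studies*, 23, 2970–3016.

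Bensoussan, A., Wong, K. C., and Yam, S. C. P. (2019). A paradox in time-consistency in the mean–variance problem? *Finance and Stochastics*, 23, 173–207.

Björk, T., and Murgoci, A. (2010). A general theory of Markovian time inconsistent stochastic control problems. Working paper, SSRN 1694759.

Braess, D. (1968). Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12, 258–268.

Cesari, L. (1983). *Optimization—Theory and Applications*. New York: Springer.

Cui, X., Li, D., and Li, X. (2017). Mean–variance policy for discrete-time cone-constrained markets: time consistency in efficiency and the minimum-variance signed supermartingale measure. *Mathematical Finance*, 27, 471–504.

Laibson, D. (1997). Golden eggs and hyperbolic discounting. *Quarterly Journal of Economics*, 112, 443–477.

Lam, C. K., Xu, Y., and Yin, G. (2016). Dynamic portfolio selection without risk-free assets. arXiv:1602.04975.

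Lam, C. K., Xu, Y., and Yin, G. (2019). Dynamic portfolio choice without cash. *Quantitative Finance*, 19, 313–326.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance*, 7, 77–91.

Pun, C. S. (2018). Time-consistent mean–variance portfolio selection with only risky assets. *Economic Modelling*, 75, 281–292.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 165–180.

Wang, J., and Forsyth, P. A. (2011). Continuous time mean variance asset allocation: a time-consistent strategy. *European Journal of Operational Research*, 209, 184–201.

Zhou, X. Y., and Li, D. (2000). Continuous-time mean–variance portfolio selection: a stochastic LQ framework. *Applied Mathematics and Optimization*, 42, 19–33.
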